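# Helical steering overtakes randomly aimed turns at high information rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swimmer that senses how fast it is climbing a gradient, but not which way the gradient lies, can correct its course by sudden turns or by gradual steering. Betancourt et al. found that, at a given information rate, turns are faster. Here we ask whether this ranking survives when information is plentiful. We use their three-dimensional model, in which each turn has a chosen angle and a uniformly random azimuth. As the information rate $i$ grows, we prove that the best memoryless turn strategy falls short of full speed by a fraction asymptotic to $(3/\pi^2)\log^2 i/i$. With arbitrary memory, and cost measured by transfer entropy to the turn times and angles, the shortfall is asymptotic to $\log\log i/i$. A memoryless swimmer steering along a helix loses at most $(3+2\sqrt2+o(1))/i$, provided that steady rotation of its body is unrestricted and is not counted as information. We also find the leading low-information frontier of such steering, which lies below that of reversals. The ranking of the two behaviours therefore changes with the information rate.

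## Introduction

Micro-organisms with a single concentration sensor climb gradients in two quite different ways. Bacteria interrupt straight runs with abrupt turns, while sperm cells swim along helices and bend them smoothly [1,2]. Can the amount of available information decide which is better?

Betancourt et al. [3] posed such questions as the maximisation of speed at a fixed rate of information from heading to action, building on measurements in *E. coli* [4]. Without directional sensing, they found that sudden turns beat the steering strategies they studied, and that the best turn strategy acquires more angles as information increases. Leighton et al. [5] then bounded the information needed by any controller, with any memory, by the rate at which passive noise produces entropy. In two dimensions, reversals attain this bound in the low-information limit.

These results leave open where the sequence of ever more elaborate turn strategies leads. With unlimited angles, or with memory, does it come within a constant factor of the general bound? If it does not, can steering catch up?

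We find that in three dimensions randomly aimed turns miss the bound by a diverging factor, which we determine to leading order with and without memory. Helical steering stays within a factor of three of it. The alignment of a helix with a gradient is a known mechanism [1,2], and the trade-off between its gain and its noise has been studied [6]. What we add is its information cost, and a proof that it eventually beats every randomly aimed turn strategy.

## Results

The agent swims at speed $v_0$, at an angle $\theta$ to the gradient, and its heading diffuses on the sphere with coefficient $D_r$. We use units $v_0=D_r=1$, and measure information in nats. The climbing speed is the steady-state average $v=\langle\cos\theta\rangle$. The *frontier* of a class of strategies is the supremum of $v$ over those with information rate at most $i$.

The high-information results, to leading order, are as follows.

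| Class of strategy | Shortfall $1-v$ as $i\to\infty$ |
|---|---|
| Random-azimuth turns, no memory | $(3/\pi^2)\log^2 i/i$ |
| Random-azimuth turns, any memory, transfer entropy | $\log\log i/i$ |
| Steering on $\theta$ alone, steady rotation free | between $2/i$ and $(3+2\sqrt2)/i$ |
| Steering with directional sensing [3,5] | $2/i$ |

We define each class in its own section, and give the proofs in the appendices.

## Turns without memory

A *turn by angle $a$* moves the heading to a uniformly random point on the circle at distance $a$ from the old heading. A memoryless strategy makes such turns at a rate $\lambda(da,\theta)$, for $0<a\le\pi$. Its mean $\bar\lambda=\langle\lambda\rangle$ is assumed to have finite total mass, and its information rate is

$$
i=\Big\langle\int\lambda(da,\theta)\,\log\frac{d\lambda(\cdot,\theta)}{d\bar\lambda}(a)\Big\rangle. \tag{1}
$$

This is the general three-dimensional turn class of [3]. It includes tumbles, flicks and reversals.

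**Theorem 1.** *The frontier of memoryless random-azimuth turn strategies, with cost (1), satisfies*

$$
1-v_{\rm turn}(i)\sim\frac{3}{\pi^2}\,\frac{\log^2 i}{i},\qquad i\to\infty .
$$

The proof is in appendix B, but the constant has a simple heuristic explanation. A turn with $a\le\theta\le\pi/2$ is a fair bet on $s=\log\tan(\theta/2)$. If the heading is kept spread over a small cap $\theta\le R$, diffusion raises the mean of $s$ (smoothed at the pole) at rate $2/R^2$. Fair bets cannot undo this. It must be removed by rare excursions to angles of order one, a distance $L=\log(1/R)$ away in $s$.

If each bet has variance $\sigma^2$, these excursions need $4/(\sigma^2R^2)$ turns per unit time and per unit of $s$. The agent can afford little time at large $\theta$, so a turn made there reveals about $2\log(\theta/R)$ nats. Adding up gives $i\approx4L^2/(\sigma^2R^2)$, while $1-v\approx R^2/4$. The largest variance available at small angles is

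$$
\sigma^2=\frac1{2\pi}\int_0^{2\pi}\log^2|2\cos(\psi/2)|\,d\psi=\frac{\pi^2}{12},
$$

at $a=\theta$. Thus the rule that attains the frontier is to turn by almost the whole distance to the cap. Geometrically this is Muller's walk on spheres [7], and it resembles bold play in gambling [8].

## Turns with memory

Now let the agent choose its turns causally, using the whole past and any private randomness. We require a stationary process with a finite mean turn rate, and allow several successive turns at one instant. Each azimuth is still fresh uniform noise. The agent's action is its *schedule*, the list of turn times and angles, which does not include the azimuths.

As in [5], the cost is the transfer entropy from heading to action [9,10]. We use its variational form. Let $P_T$ be the joint law of the schedule and the heading path up to time $T$. Call a law $Q$ *open-loop* if the schedule is drawn in advance, independently of the initial heading and of all the noise. Then

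$$
i=\limsup_{T\to\infty}\frac1T\inf_{Q\ \text{open-loop}}D_{\rm KL}(P_T\Vert Q). \tag{2}
$$

In discrete time, the chain rule turns this infimum into the usual sum of mutual informations between each action and the heading history, given earlier actions. For a memoryless strategy, (2) is at most (1), by taking a Poisson schedule of rate $\bar\lambda$.

**Theorem 2.** *The frontier of stationary random-azimuth turn strategies with arbitrary memory, with cost (2), satisfies*

$$
1-v_{\rm mem}(i)\sim\frac{\log\log i}{i},\qquad i\to\infty .
$$

The proof is in appendix C. One small angle now suffices: the agent repeats the same turn until it is back near the pole, much as in the threshold strategy of Strong et al. [11]. It pays only for the length of each burst. Both the class and the cost differ between theorems 1 and 2, and we do not separate their effects.

## Steering along a helix

A steering agent has body axes $\mathbf e_1,\mathbf e_2,\mathbf e_3$, with $\mathbf e_3$ its heading. Its roll angle diffuses with a fixed coefficient $D_\psi>0$. An *undirected steering strategy* is an angular velocity $\boldsymbol\omega$ in the body frame, depending smoothly on $\cos\theta$ alone, together with a constant positive semidefinite matrix $D_c$ of controller noise. Its information rate is

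$$
i=\tfrac14\big\langle\tilde{\boldsymbol\omega}^{\mathsf T}D_c^{-1}\tilde{\boldsymbol\omega}\big\rangle,\qquad \tilde{\boldsymbol\omega}=\boldsymbol\omega-\langle\boldsymbol\omega\rangle, \tag{3}
$$

where $\tilde{\boldsymbol\omega}$ must lie in the range of $D_c$. Like (1), this bounds the transfer entropy from above.

Equation (3) is the vector form of the two-dimensional cost in [3]. A steady rotation is free, since it needs no sensor. The three-dimensional steering model of [3] differs from ours: it has no active roll, and it charges for the whole turning rate, which leads to a speed at most of order $i$ at low information.

Take orthonormal body-fixed vectors $\mathbf n,\mathbf n'$ with $\mathbf e_3=\mathbf n\cos\alpha+\mathbf n'\sin\alpha$, where $0<\alpha<\pi/2$, and let $\mathbf b=\mathbf n\times\mathbf n'$. For $\kappa>0$, our strategy is

$$
\boldsymbol\omega=\Omega\,\mathbf n+\frac{4\kappa D_\alpha}{\sin\alpha}\cos\theta\ \mathbf b,\qquad D_c=2D_\alpha\,\mathbf b\mathbf b^{\mathsf T}, \tag{4}
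$$

where $D_\alpha=1+\frac12(D_\psi-1)\sin^2\alpha$. The first term makes a helix, and the second bends it in proportion to the present signal. As $\Omega\to\infty$, the performance tends to

$$
v=\mathcal L(\kappa)\cos\alpha,\qquad i=2D_\alpha\big[\kappa\mathcal L(\kappa)+\kappa^2\mathcal L'(\kappa)\cot^2\alpha\big], \tag{5}
$$

with $\mathcal L(\kappa)=\coth\kappa-1/\kappa$. This function appears because the helix axis aligns like a dipole in a field, as found by Friedrich and Jülicher [2].

**Theorem 3.** *For fixed $D_\psi>0$, the frontier of undirected steering, with cost (3), satisfies*

$$
v_{\rm steer}(i)\sim\frac{\sqrt{i/3}}{\sqrt2+\sqrt{1+D_\psi}},\qquad i\to0,
$$

$$
\frac{2-o(1)}{i}\le1-v_{\rm steer}(i)\le\frac{3+2\sqrt2+o(1)}{i},\qquad i\to\infty .
$$

*The helices (4) attain the first limit, and the upper bound in the second.*

The proof is in appendix D. For $D_\psi=1$ the low-information speed is $\sqrt{i/24}$.

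## A transition from turning to steering

At low information, reversals achieve $v\sim\sqrt{i/6}$ [3]. Indeed, reversing at rate $1-\epsilon\cos\theta$ gives $v=\epsilon/6$ and $i\sim\epsilon^2/6$. Combining this with the three theorems answers our question.

**Corollary.** *Fix $D_\psi>0$. For all sufficiently small $i$, reversal is faster than every undirected steering strategy. For all sufficiently large $i$, a helix (4) with finite $\Omega$ is faster than every random-azimuth turn strategy, with or without memory. As $v\to1$, the information needed by turns exceeds that needed by the helix by an unbounded factor.*

## Conclusion

Turning in a random direction is efficient when information is scarce, but wasteful when it is plentiful. Memory cannot remove the waste, whereas a steady rotation of the body reduces it to a constant factor. This suggests that helical swimmers with scalar sensors should be found at higher values of $i/D_r$ than tumbling ones.

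Our results are asymptotic, and do not locate the crossover. The factor $\log\log i$ grows so slowly that lower-order terms will decide the comparison with memory at any realistic rate. Neither class has a limit on angular speed, or pays for energy.

Two questions remain within the model. One is the exact high-information constant for undirected steering, between $2$ and $3+2\sqrt2$. The other concerns turns aimed in the body frame, which our lower bounds do not cover. Such turns can approximate steering, and might improve on it.

## References

1. H. C. Crenshaw, *Orientation by helical motion III*, Bull. Math. Biol. 55 (1993) 231.
2. B. M. Friedrich and F. Jülicher, *Steering chiral swimmers along noisy helical paths*, Phys. Rev. Lett. 103 (2009) 068102.
3. J. M. Betancourt, M. P. Leighton, T. Emonet, B. B. Machta and M. C. Abbott, *Discrete turn strategies emerge in information-limited navigation*, arXiv:2602.23324.
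4. H. H. Mattingly, K. Kamino, B. B. Machta and T. Emonet, *Escherichia coli chemotaxis is information limited*, Nat. Phys. 17 (2021) 1426.
5. M. P. Leighton, J. M. Betancourt, T. Emonet, B. B. Machta and M. C. Abbott, *Passive entropy rate bounds the information required for feedback control*, arXiv:2607.16639.
6. J. A. Kromer et al., *Optimal decision making for sperm chemotaxis in the presence of noise*, arXiv:1711.04858.
7. M. E. Muller, *Some continuous Monte Carlo methods for the Dirichlet problem*, Ann. Math. Stat. 27 (1956) 569.
8. L. E. Dubins and L. J. Savage, *How to Gamble If You Must*, McGraw-Hill, 1965.
9. T. Schreiber, *Measuring information transfer*, Phys. Rev. Lett. 85 (2000) 461.
10. J. L. Massey, *Causality, feedback and directed information*, Proc. ISITA (1990) 303.
11. S. P. Strong, B. Freedman, W. Bialek and R. Koberle, *Adaptation and optimal chemotactic strategy for E. coli*, Phys. Rev. E 57 (1998) 4604.
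12. A. Martin, *Unitarity and high-energy behavior of scattering amplitudes*, Phys. Rev. 129 (1963) 1432.
13. G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS, 1975, Theorem 7.3.3.

## Appendix A. Turns and harmonic functions

Below, $\eta$ is a small fixed parameter, sent to zero last, and $\varepsilon(\eta)$ is any quantity that vanishes with it. Positive constants $c,C$ may depend on $\eta$ unless we say otherwise. They never depend on the small parameters $\delta$ and $R$. We write

$$
r=\tan(\theta/2),\qquad s=\log r,\qquad\rho=\tan(a/2).
$$

### A.1 Circle averages

Let $M_au(x)$ be the average of $u$ over the circle at distance $a$ from $x$. By the divergence theorem, $2\pi\sin a\ \partial_aM_au$ is the integral of $\nabla^2u$ over the enclosed cap. Integrating in $a<\pi$ gives

$$
M_au-u=k_a*\nabla^2u,\qquad k_a(x,x')=\frac1{2\pi}\log_+\frac{\rho}{\tan(d(x,x')/2)}. \tag{A1}
$$

Here $d$ is distance on the sphere, $*$ is integration over $x'$, and $k_a*1=\log(1+\rho^2)$.

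Let $p$ be the steady-state law of the heading, and $f(dx,da)$ the mean rate of turns by $a$ from $x$. With or without memory, stationarity gives

$$
\langle\nabla^2u\rangle+\int f\,(M_au-u)=0\qquad\text{for all }u\in C^2. \tag{A2}
$$

**Lemma.** *If every turn has $a\le\theta-R$, there is a constant $p_0$ such that*

$$
p(x')+\int f(dx,da)\,k_a(x,x')=p_0\quad\text{almost everywhere.} \tag{A3}
$$

*Hence $p\le p_0$, with equality on the cap $\theta\le R$, and $p_0\le(1+o(1))/(\pi R^2)$ as $R\to0$.*

*Proof.* By (A1) and (A2), the left side is a finite measure annihilating every $\nabla^2u$, so it is uniform. Its second term vanishes on the cap, and $p$ has mass at most one there. ∎

### A.2 The step in log angle

In stereographic coordinates, a turn takes $r$ to $r'=|r+\rho\zeta|/|1-r\rho\zeta|$, with $\zeta$ uniform on the unit circle. This is symmetric in $r$ and $\rho$, so $M_au(\theta)=M_\theta u(a)$ for functions of $\theta$.

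For $\rho\le r\le1$ the step in $s$ is

$$
\xi=\log|1+(\rho/r)\zeta|-\log|1-r\rho\zeta| .
$$

For $0\le t\le1$, the Fourier series of $\log|1+t\zeta|$ shows that it has mean zero and variance $\frac12\sum_{k\ge1} t^{2k}/k^2\le\pi^2t^2/12$. Its $L^3$ norm is at most $Ct$. Thus

$$
E\xi=0,\qquad E\xi^2\le\frac{\pi^2}{12}\frac{\rho^2}{r^2}(1+r^2)^2,\qquad E|\xi|^3\le C\frac{\rho^2}{r^2}. \tag{A4}
$$

Moreover $E\xi^2\to\pi^2/12$ as $r\to0$ and $\rho/r\to1$.

### A.3 Test functions

Suppose that $1-v\le\delta$, with $\delta$ small. Put

$$
y=1-|\cos\theta|,\qquad\mu=\frac1\delta\Big(1-\frac y{2\delta}\Big)_+ .
$$

Then $\langle y\rangle\le\delta$, so $\langle\mu\rangle\ge1/(2\delta)$. On the northern hemisphere $\mu$ has integral $2\pi$, and it vanishes for $r^2\ge2\delta$.

Choose $r_0=e^{s_0}<1$ with $r_0^2\ge200\delta$. Let $\beta(s)\ge0$ be even and Lipschitz, vanishing for $s\le s_0$, and let $A=\int_{-\infty}^0\beta\,ds$. Define a $C^2$ function of $\theta$ by

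$$
\nabla^2W=A\mu-\frac{\beta(s)}{\sin^2\theta},\qquad W|_{\theta=0}=0. \tag{A5}
$$

This is solvable because the area element is $2\pi\sin^2\theta\,ds$, so the right side integrates to zero.

With primes denoting $d/ds$, we have $W''=\sin^2\theta\,\nabla^2W\ge-\beta$. On the northern hemisphere $0\le W'\le A$, and $W'=\int_s^0\beta$ wherever $r^2\ge2\delta$.

Let $G(\theta,a)=W-M_aW$ be the mean decrease of $W$ in one turn. Since $W$ is symmetric about the equator, $G$ is unchanged by $\theta\to\pi-\theta$ and by $a\to\pi-a$. In bounding it we may therefore fold both angles, so that $r,\rho\le1$. After folding, $r^2\le y$ and $r\le\sin\theta$.

Taylor's formula with $E\xi=0$, and the symmetry between $r$ and $\rho$, give respectively

$$
G(\theta,a)\le E\int_0^\xi(\xi-t)\,\beta(s+t)\,dt\qquad(\rho\le r), \tag{A6}
$$

$$
G(\theta,a)=G(a,\theta)-[W(a)-W(\theta)]\qquad(\rho>r). \tag{A7}
$$

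## Appendix B. Frontier for turns without memory

### B.1 Lower bound on information

Apply $x\log x\ge xG+x-e^G$ to $x=d\lambda/d\bar\lambda$, integrate against $p\,\bar\lambda$, and use (A2). This gives

$$
i\ge\langle\nabla^2W\rangle+\int\bar\lambda(da)\,\big[1-\langle e^{G(\theta,a)}\rangle\big]. \tag{B1}
$$

The average $\langle e^G\rangle$ is the analogue of the contact function of [3], with a trial function in place of the Lagrange multiplier. We will make it at most one, for every $a$ and every $p$ with $1-v\le\delta$.

Take $r_0^2=K\delta$, with $K\ge200$ to be fixed below, and for $s\le0$ take

$$
\beta(s)=\frac{48}{\pi^2}\min\big(s-s_0,\ |s|/\eta\big)_+,\qquad\text{so that}\quad A=\frac{24\,s_0^2}{\pi^2(1+\eta)} .
$$

Constants in this section do not depend on $K$.

Both $r^2\beta$ and the Lipschitz constant of $\beta$ are at most $C$. Hence (A4) and (A6) give

$$
G\le\frac{\rho^2}{r^2}\big[2(s-s_0)_++C\big]\qquad(\rho\le r).
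$$

For small $\delta$ we have $W'\ge2$ on $[s_0,-1]$. Inserting the last bound into (A7) then gives

$$
G\le2(s-s_0)_++C-\int_{\min(s,s_0)}^{\min(\log\rho,\,s_0)}W'\qquad(\rho>r). \tag{B2}
$$

Let $C_0\ge0$ be a constant serving in both bounds, and put $\phi=\min(1,\rho^2/\delta)$. There are three cases.

1. **$r\ge r_0/10$.** Using $e^{tX}-1\le te^X$ for $0\le t\le1$, we get $e^G-1\le100e^{C_0}\min(r^2,\rho^2)/r_0^2$. Since $\langle r^2\rangle\le\delta$, these headings contribute at most $100e^{C_0}\phi/K$ to $\langle e^G-1\rangle$.

2. **$r<r_0/10$ and $\rho\ge r_0/2$.** We have $W'=A$ between radii $r_0/10$ and $r_0$. So (B2) gives $G\le C_0-A\log5\le-1$ for small $\delta$.

3. **$r<r_0/10$ and $\rho<r_0/2$.** The cap enclosed by the turn lies within radius $r_0$, so $G=-A\,k_a*\mu\le0$. If also $y\le3\delta/2$, then $\mu\ge1/(8\delta)$ within distance $c\sqrt\delta$ of the heading. In that case $G\le-cA\phi\le-\phi$ for small $\delta$.

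The event $y\le3\delta/2$ has probability at least $1/3$. It falls under case 2 or 3, so on it $e^G-1\le-\phi/2$. Therefore

$$
\langle e^G\rangle-1\le\big(100e^{C_0}/K-1/6\big)\phi,
$$

which is zero for $K=600e^{C_0}$.

Finally $\beta/\sin^2\theta\le C/\delta$, so (B1) and (A5) yield

$$
i\ge\frac{A}{2\delta}-\frac C\delta=\frac{1+o(1)}{1+\eta}\,\frac3{\pi^2}\,\frac{\log^2\delta}{\delta}.
$$

Sending $\eta\to0$ and inverting gives the lower bound on $1-v_{\rm turn}$.

### B.2 A strategy attaining the bound

Let $R\to0$ and $L=\log(1/R)$. The agent does nothing when $\theta<(1+\eta)R$. Otherwise it turns at rate $\Lambda=L^2\theta^2/R^4$, by the largest angle of the form $\pi(1-\eta)^j$, $j\ge1$, not exceeding $(1-\eta)(\theta-R)$.

This uses $O(L)$ angles. The rates are bounded, so diffusion ensures a unique steady state. By (A3), every function $h\ge0$ satisfies

$$
\int f\,(k_a*h)\le p_0\int h. \tag{B3}
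$$

Each turn has $a\ge c\theta$, and its cap lies in $\eta\theta\le\theta'\le2\theta$.

First take $h=\theta^{-2}\mathbf 1\{\theta\ge\eta\theta_1\}$. Then $k_a*h\ge c$ for turns from $\theta\ge\theta_1$, so their rate is at most $CR^{-2}\log(\pi/(\eta\theta_1))$. In particular the total turn rate is $N=O(L/R^2)$, and the rate from $\theta\ge\eta$ is $O(1/R^2)$.

Next take $h=\theta^{-2}\log_+(\theta/R)$, whose integral is at most $\pi\log^2(\pi/R)$. For $R/\eta\le\theta\le\eta$ we have $(1-\eta)^3\le a/\theta\le1-\eta$. Since $\nabla^2(s^2/2)=\sin^{-2}\theta$, equation (A1) gives $k_a*\sin^{-2}\theta=E\xi^2/2$. By section A.2, in this range

$$
k_a*h\ge\big(\pi^2/24-\varepsilon(\eta)\big)\log(\eta\theta/R).
$$

The factor $\eta$ inside the logarithm, and the turns outside this range, contribute $O(L/R^2)$ to $\int f\log(\theta/R)$. Hence (B3) gives, for small $R$,

$$
\int f\log(\theta/R)\le\Big(\frac{24}{\pi^2}+\varepsilon(\eta)\Big)\frac{L^2}{R^2}.
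$$

Let $N_j$ be the mean rate of the $j$th angle. Since $-N_j\log(N_jR^2)\le R^{-2}$,

$$
\begin{aligned}
i&=\int f\log(\Lambda R^2)-\sum_jN_j\log(N_jR^2)\\
&\le2\int f\log(\theta/R)+2N\log L+O(L/R^2)\\
&\le\Big(\frac{48}{\pi^2}+\varepsilon(\eta)\Big)\frac{L^2}{R^2}.
\end{aligned}
$$

For the speed, use $p\le p_0$ where there are no turns, and $\theta^2=\Lambda R^4/L^2$ elsewhere:

$$
1-v\le\tfrac12\langle\theta^2\rangle\le\frac{\pi p_0(1+\eta)^4R^4}{4}+\frac{NR^4}{2L^2}\le\big(1+\varepsilon(\eta)\big)\frac{R^2}4 .
$$

Given a large budget $i$, choose $R$ to make the information bound equal to $i$. Then $L\sim\frac12\log i$, and theorem 1 follows. ∎

## Appendix C. Frontier for turns with memory

### C.1 Lower bound on information

Suppose $1-v\le\delta$, and put $L=\frac12\log(1/\delta)$. Constants in this section do not depend on $\eta$. Cut time into windows of length $\delta$. For the turns $a_k$ in one window, and $0\le\ell\le L$, define

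$$
Y(\ell)=\sum_k\min\Big(1,\frac{\sin^2a_k}{m}\Big),\qquad m=\delta e^\ell .
$$

This is continuous and non-increasing in $\ell$. Let $\ell_t$ be the largest $\ell$ with $Y(\ell)\ge t$, or zero if there is none. We show that large $\ell_5$ costs information, and then that it must often occur.

**Open-loop schedules spread the heading.** We need a weak form of Martin's bound on Legendre polynomials [12]:

$$
|P_j(\cos a)|\le\big(1+\tfrac34j^2\sin^2a\big)^{-1/4}. \tag{C1}
$$

When $j\sin a\ge1$, this follows from Bernstein's inequality $|P_j(\cos a)|^2\le2/(\pi j\sin a)$ [13]. Otherwise take $a\le\pi/2$ by parity, so that $z=j(j+1)\sin^2(a/2)\le1$. The series of $P_j$ in $\sin^2(a/2)$ then alternates with decreasing terms. It gives

$$
0\le P_j(\cos a)\le1-z+z^2/4\le1-\tfrac3{16}j^2\sin^2a,
$$

which implies (C1).

A turn multiplies spherical harmonics of degree $j$ by $P_j(\cos a)$. Also $\log(1+xw)\ge\min(1,w/m)\log(1+xm)$ for $x,w\ge0$, by concavity. So for a fixed schedule and any start, the density at the end of the window is at most

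$$
\sum_{j\ge0}(2j+1)\,e^{-j(j+1)\delta}\big(1+\tfrac34j^2m\big)^{-Y(\ell)/4}.
$$

This sum is always at most $C/\delta$. It is at most $C/m$ if $Y(\ell)\ge5$, and at most $C\delta^{-1}e^{-\eta\ell/4}$ if $Y(\ell)\ge\eta$. Thus the density is at most $Ce^{-Z}/\delta$, where $Z=\max(\ell_5,\ \eta\ell_\eta/4)$.

Set $F=Z-2\log(1+y/\delta)$, with $y$ evaluated at the end of the window. The integral of $(1+y/\delta)^{-2}$ over the sphere is at most $4\pi\delta$. Hence $Ee^F\le C$ for every fixed schedule and start.

Over $n$ windows, every open-loop law therefore has $E_Qe^{\sum F}\le C^n$. The Donsker–Varadhan inequality, $D_{\rm KL}(P\Vert Q)\ge E_PH-\log E_Qe^H$, applied to $H=\sum F$ gives $i\delta\ge E_PF-\log C$. Since $\langle y\rangle\le\delta$, we conclude that

$$
E_P\max(\ell_5,\ \eta\ell_\eta/4)\le i\delta+C. \tag{C2}
$$

**Large bursts must occur.** We may assume $i\delta\le2\log L$, since otherwise the desired bound already holds. Fix $\ell$ with $\log^2L\le\ell\le L$. By (C2) and Markov's inequality, $\Pr(Y(\ell)\ge\eta)\le\eta$ for small $\delta$. Hence

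$$
E\min(Y(\ell),6)\le7\eta. \tag{C3}
$$

Use (A5) with $r_0^2=m$, taking $\beta$ to be the triangle of height one on $[s_0,s_0+2]$, extended evenly. Then $A=1$, and

$$
0\le W\le\frac\ell2+C,\qquad\nabla^2W\ge\mu-\frac1m,\qquad G\le C\min\Big(1,\frac{\sin^2a}{m}\Big).
$$

For the last bound, (A4), (A6) and (A7) give $G\le C$. For $a\le\pi/2$, (A1) gives $G\le\rho^2/m\le\sin^2a/m$.

Stop just after the turn at which the running sum defining $Y(\ell)$ first reaches 5, or at the end of the window if it never does. Let $q=\Pr(Y(\ell)\ge5)$.

By stationarity, the mean change of $W$ over the whole window is zero. So its mean change up to the stop is at most $q(\ell/2+C)$. On the other hand, Dynkin's formula, $\mu\le1/\delta$ and (C3) show that this change is at least

$$
\delta\langle\mu\rangle-q-\frac\delta m-C\,E\min(Y(\ell),6)\ \ge\ \frac12-q-e^{-\ell}-C\eta .
$$

Thus $\Pr(\ell_5\ge\ell)=q\ge(1-C\eta)/\ell$ throughout the range of $\ell$, for small $\delta$. Integrating over this range and using (C2),

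$$
i\delta\ge(1-C\eta)(\log L-2\log\log L)-C .
$$

Since $\log L\sim\log\log(1/\delta)$, this gives the lower bound on $1-v_{\rm mem}$.

### C.2 A strategy attaining the bound

Let $R\to0$, $L=\log(1/R)$ and $a=\eta R$. A Poisson clock ticks at rate $1/a^2$. At each tick, the agent turns by $a$ as many times as needed to reach $\theta\le R+a$. Call this number $n$.

Take a $C^2$ function $u$ equal to $\log[\sin(\theta/2)/\sin(R/2)]$ for $\theta\ge R$. There $0\le u\le L+1$ and $\nabla^2u=-1/2$. By (A1) and optional stopping, the mean decrease of $u$ in a burst from $x$ is

$$
B(x)=\tfrac12\log(1+\rho^2)\,E_xn\le L+1 .
$$

So $E_xn\le CL/R^2$, and the mean turn rate is finite. The heading is a diffusion with jumps at a bounded rate, so it has a steady state, to which (A3) applies.

The integral of $\nabla^2u$ over the cap $\theta\le R$ is at most $2\pi$, and $p=p_0$ there. Hence

$$
\langle B\rangle/a^2=\langle\nabla^2u\rangle\le2\pi p_0. \tag{C4}
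$$

**Speed.** Let $d$ be the distance diffused since the last tick. Then $Ed^2\le\pi^2a^2$ and $\theta\le R+a+d$. When $d\ge\sqrt\eta R$ we have $\theta\le3d/\sqrt\eta$, so this event contributes at most $9\pi^2\eta R^2$ to $\langle\theta^2\rangle$. Using $p\le p_0$ for the rest gives

$$
1-v\le\big(1+\varepsilon(\eta)\big)R^2/4 .
$$

**Burst lengths.** Let $2\le S\le L/2$. A burst ends with $u\le1$, so $B\ge S-1$ wherever $u\ge S$. Since $B$ is proportional to the expected number of turns remaining, a burst from $x$ reaches $u\ge S$ with probability at most $B(x)/(S-1)$.

Until it does so, $\theta\le CRe^S\le1$, and each turn raises the mean of $1-\cos\theta$ by $(1-\cos a)\cos\theta\ge a^2/5$. The expected number of turns before it either ends or reaches $u\ge S$ is therefore at most $Ce^{2S}$. Taking $S=\ell/2-\log\ell$ gives

$$
\Pr\nolimits_x(n>e^\ell)\le\frac{B(x)}{\ell/2-\log\ell-1}+\frac C{\ell^2},\qquad10\le\ell\le L .
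$$

For $L\le\ell\le3L$ use the bound at $L$. Beyond $3L$, Markov's inequality gives $CLe^{2L-\ell}$. Integrating,

$$
E_x\log(n+3)\le2B\log L+C(B+1),\qquad E_x\log\log(n+3)\le C(B+1).
$$

**Information.** In (2), choose the open-loop law with the same clock and independent burst lengths of law $Q(n)\propto1/[(n+3)\log^2(n+3)]$. Each tick contributes $1/Q(n)$ to the likelihood ratio, and forgetting empty ticks can only lower the relative entropy. By (C4),

$$
i\le\frac1{a^2}\Big\langle E_x\log\frac1{Q(n)}\Big\rangle\le4\pi p_0\log L+O(R^{-2})\le\frac{(4+o(1))\log L}{R^2}.
$$

Choosing $R$ to match the budget gives $\log L\sim\log\log i$, and theorem 2 follows. ∎

## Appendix D. Frontier for undirected steering

Let $\mathbf g$ be the gradient direction in the body frame, so that $\cos\theta=\mathbf g\cdot\mathbf e_3$. Rotation about an axis $\mathbf c$ is generated by $J_{\mathbf c}=(\mathbf g\times\mathbf c)\cdot\nabla$. Write $\mathbf J=(J_1,J_2,J_3)$ for the three body axes, so that $\sum_k J_k^2=\nabla^2$.

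The generator of $\mathbf g$ is

$$
\mathcal A=J_1^2+J_2^2+D_\psi J_3^2+\boldsymbol\omega\cdot\mathbf J+\mathbf J^{\mathsf T}D_c\mathbf J .
$$

It is elliptic, and so has a unique steady state $p$, which is smooth and positive.

### D.1 Performance of the helix

Take any weak limit of the steady states of (4) as $\Omega\to\infty$. Dividing $\langle\mathcal A\varphi\rangle=0$ by $\Omega$ shows that the limit is invariant under rotations about $\mathbf n$.

For functions $\varphi$ of $z=\mathbf g\cdot\mathbf n$, the term in $\Omega$ vanishes identically. So $\langle\mathcal A\varphi\rangle=0$ passes to the limit, where $\mathcal A\varphi$ may be averaged around $\mathbf n$.

Under this averaging, $J_{\mathbf c}^2\varphi$ becomes $\frac12|\mathbf c\times\mathbf n|^2\nabla^2\varphi$. Also $J_{\mathbf b}z=\mathbf g\cdot\mathbf n'$, and the product $\cos\theta\,(\mathbf g\cdot\mathbf n')$ becomes $\frac12(1-z^2)\sin\alpha$. The averaged generator is therefore

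$$
2D_\alpha\big[\nabla^2\varphi+\kappa\,\nabla z\cdot\nabla\varphi\big].
$$

Its unique steady state is proportional to $e^{\kappa z}$, which identifies the limit. For this law $\langle z\rangle=\mathcal L$, $\operatorname{Var}z=\mathcal L'$ and $\langle1-z^2\rangle=2\mathcal L/\kappa$. Hence

$$
v=\mathcal L\cos\alpha,\qquad\operatorname{Var}(\cos\theta)=\mathcal L'\cos^2\alpha+(\mathcal L/\kappa)\sin^2\alpha,
$$

and (3) gives (5).

As $\kappa\to\infty$ and $\alpha\to0$, (5) gives $1-v\sim1/\kappa+\alpha^2/2$ and $i\sim2(\kappa+1/\alpha^2)$. With $\alpha^2=\sqrt2/\kappa$, their product tends to $3+2\sqrt2$.

As $\kappa\to0$,

$$
\frac i{v^2}\to\frac{6D_\alpha}{\sin^2\alpha\cos^2\alpha}=3\Big[\frac2{\sin^2\alpha}+\frac{1+D_\psi}{\cos^2\alpha}\Big]\ge3\big(\sqrt2+\sqrt{1+D_\psi}\big)^2, \tag{D1}
$$

with equality at $\tan^4\alpha=2/(1+D_\psi)$. For each $\kappa$ and $\alpha$, a finite $\Omega$ approximates (5) to any required accuracy. This proves that both performances claimed for the helix are attained.

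### D.2 Bound at high information

Let $\mathbf h=\mathbf J\log p$. Integrating $\langle\mathcal A\log p\rangle=0$ by parts, using $\langle\mathbf h\rangle=0$ and completing a square gives

$$
\big\langle h_1^2+h_2^2+D_\psi h_3^2\big\rangle=\big\langle\tilde{\boldsymbol\omega}\cdot\mathbf h-\mathbf h^{\mathsf T}D_c\mathbf h\big\rangle\le i. \tag{D2}
$$

This is the passive entropy rate bound of [5] for our model. Since $(J_1^2+J_2^2)\cos\theta=-2\cos\theta$,

$$
2v=\langle h_1J_1\cos\theta+h_2J_2\cos\theta\rangle\le\sqrt{i\langle\sin^2\theta\rangle}\le\sqrt{i(1-v^2)} .
$$

Thus $1-v\ge(2-o(1))/i$.

### D.3 Bound at low information

By (D2) and the Poincaré inequality for $\sqrt p$, the steady state tends to the uniform law in $L^1$ as $i\to0$, uniformly over strategies. So $\langle\cos^2\theta\rangle\to1/3$, and the conditional mean $\bar{\mathbf g}=E[\mathbf g\,|\,\theta]$ satisfies $\langle|\bar{\mathbf g}-\mathbf e_3\cos\theta|^2\rangle\to0$.

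Assume $v>0$, and write $\langle\mathbf g\rangle=M\mathbf u$, with $M>0$ and $\mathbf u$ a unit vector at angle $\alpha$ to $\mathbf e_3$. Then $v=M\cos\alpha$.

For $\varphi=\mathbf u\cdot\mathbf g$ we have $J_{\mathbf c}\varphi=\mathbf c\cdot(\mathbf u\times\mathbf g)$, which has mean zero, and $\langle J_{\mathbf c}^2\varphi\rangle=-M|\mathbf c\times\mathbf u|^2$. Because $\boldsymbol\omega$ depends only on $\theta$, stationarity reads

$$
M(2D_\alpha+T)=\big\langle\tilde{\boldsymbol\omega}\cdot(\mathbf u\times\bar{\mathbf g})\big\rangle,\qquad T=\operatorname{tr}D_c-\mathbf u^{\mathsf T}D_c\mathbf u .
$$

Any $\mathbf w$ perpendicular to $\mathbf u$ has $\mathbf w^{\mathsf T}D_c\mathbf w\le T|\mathbf w|^2$. By Cauchy–Schwarz, the right side is therefore at most $2\sqrt{iT\langle|\mathbf u\times\bar{\mathbf g}|^2\rangle}$, which forces $T>0$. The left side is at least $2M\sqrt{2D_\alpha T}$. Hence

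$$
v^2\le\frac{i\cos^2\alpha}{2D_\alpha}\big\langle|\mathbf u\times\bar{\mathbf g}|^2\big\rangle=i\Big[\frac{\sin^2\alpha\cos^2\alpha}{6D_\alpha}+o(1)\Big].
$$

Together with (D1), this completes the proof of theorem 3. ∎
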